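# Attaining the f-Divergence Domain Adaptation Bound with Õ(ε^(−1/2)) Source Label Queries for Binary Classes of Finite Star Number

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The f-divergence bound for unsupervised domain adaptation controls the target error by the source error, a discrepancy, and the ideal joint error. Its finite-sample form pays an additional error of order $q^{-1/2}$ for $q$ source labels. For the 0–1 loss and binary classes of finite star number, we reduce this to $\tilde O(q^{-2})$. The learner chooses which source points are labeled and outputs a randomized classifier. No condition is placed on the label noise, and all three terms keep coefficient one.

More precisely, for VC dimension $d$ and star number $\mathfrak s$, the smallest value of the bound is attained to within $\varepsilon$, with probability $1-\delta$, from

$$O\Big(\min\Big\{\frac1\varepsilon,\frac{\mathfrak s}{\sqrt\varepsilon}\Big\}\Big(d\ln\frac1\varepsilon+\ln\frac1\delta\Big)\Big)$$

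source labels and $O((d+\ln(1/\delta))/\varepsilon^2)$ unlabeled points per domain. For $\mathfrak s\ge21$, small $\varepsilon$ and $\delta\le\varepsilon$, a class of VC dimension at most six requires this many labels up to a constant factor.

## CROSS-REFERENCE TO RELATED WORK

This paper concerns Theorems 2 and 3 of Acuna, Zhang, Law and Fidler [1], which also appear in [2]. Those theorems extend the bounds of Ben-David et al. [3] and Zhang et al. [4] to f-divergences.

## BACKGROUND

In unsupervised domain adaptation, a classifier for a target domain is learned from source labels and unlabeled data. Discrepancy bounds say how well this can be done. The discrepancy itself requires no labels, so it is natural to ask how many labels are needed to obtain the error that such a bound promises.

The finite-sample theorem of [1, 2] uses order $\varepsilon^{-2}$ labels for accuracy $\varepsilon$. Zhang et al. [5] and Wang and Mao [6] obtain faster rates by localization, but the gain depends on the source error being small. Active learning does not immediately help, since minimizing the source error under constant noise takes $\Omega(\varepsilon^{-2})$ queries [7]. The known savings need little or benign noise [8], an option to abstain [9], or a constant factor in front of the optimal error [10]. Discrepancy-based active learning [11] queries target labels, which are unavailable here. We know of no published result that attains the bound with $o(1/\varepsilon)$ labels under arbitrary noise.

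Several ingredients below have precedents. Sampling in a shrinking region of disagreement goes back to [12, 13]. The star number and the covering argument of Lemma 2 are from Hanneke and Yang [8]. Bousquet and Zhivotovskiy [14] and Puchkin and Zhivotovskiy [9] obtain fast rates by abstaining where near-optimal hypotheses disagree. Here the slack in a triangle inequality takes the place of their discount for abstention. Bousquet, Kane and Moran [15] combine the triangle inequality with the minimax theorem in density estimation. The main new step is a low-weight mixture component that lets the learner stop querying half of the current region at a cost of second order.

## BRIEF DESCRIPTION OF THE RESULTS

The table gives the dependence on $\varepsilon$ of the number of labels. It refers to the 0–1 loss, a binary class of finite VC dimension with at least three members, and failure probability $\delta\le1/8$.

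| Labels | Output | Class | Number of labels | Source |
|---|---|---|---|---|
| i.i.d. | one hypothesis | any | $O(\varepsilon^{-2})$ | [1, 2] |
| chosen | deterministic | any | $\Omega(\varepsilon^{-2})$ | Proposition 1(a) |
| i.i.d. | randomized | any | $\Omega(\varepsilon^{-1})$ | Proposition 1(b) |
| chosen | randomized | $\mathfrak s=\infty$ | $\tilde\Theta(\varepsilon^{-1})$ | Corollary 1, Proposition 1(c) |
| chosen | randomized | $\mathfrak s<\infty$ | $\tilde O(\varepsilon^{-1/2})$ | Corollary 1 |

The last row is the main result. Theorem 4 shows that its exponent is optimal in the worst case over classes when $\delta\le\varepsilon$.

## DETAILED DESCRIPTION

### Setting and Discrepancies

Let $P_s$ and $P_t$ be distributions on $\mathcal X\times\mathcal Y$, and let $H$ be a class of functions from $\mathcal X$ to $\mathcal Y$. The loss is $\ell(y,y')=\mathbf 1[y\ne y']$ throughout, and the usual measurability conventions apply. The source and target risks are $R_S$ and $R_T$. Put
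$$\lambda^*=\inf_{h\in H}\,[R_S(h)+R_T(h)].$$
For readability we assume that some $h^*$ attains the infimum. Otherwise an approximate minimizer serves equally well.

A distribution $\rho$ on $H$ defines a *randomized classifier*, which draws $h\sim\rho$ afresh for each test point. Functions of hypotheses are extended to distributions by averaging in each argument. For example, $R_T(\rho)=\mathbb E_{h\sim\rho}R_T(h)$.

Let $\varphi$ be convex and lower semicontinuous, with $\varphi(1)=0$ and $[0,1]\subset\operatorname{dom}\varphi^*$. The discrepancy of [1, 2] is
$$D^\varphi_{h,H}(P_s\|P_t)=\sup_{h'\in H}\big|\mathbb E_{P_s}\ell(h,h')-\mathbb E_{P_t}\varphi^*(\ell(h,h'))\big|.$$

**Theorem 1 ([1, Theorem 2]).** *For every $h\in H$,*
$$R_T(h)\le R_S(h)+D^\varphi_{h,H}(P_s\|P_t)+\lambda^*.$$

Theorem 3 of [1] replaces the three terms by empirical ones. The price is a sum of Rademacher complexities and a term of order $\sqrt{\ln(1/\delta)/n}$, and all $n$ source points must be labeled.

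We work with the disparity discrepancy of [4],
$$\Delta_h=\sup_{h'\in H}\,[P_t(h\ne h')-P_s(h\ne h')].$$

**Lemma 1.** *For any two distributions, including empirical ones, and every admissible $\varphi$, we have $\Delta_h\le D^\varphi_{h,H}$.*

*Proof.* The definition of the conjugate gives $\varphi^*(t)\ge t-\varphi(1)=t$. Hence $\mathbb E_{P_t}\ell-\mathbb E_{P_s}\ell\le\mathbb E_{P_t}\varphi^*(\ell)-\mathbb E_{P_s}\ell$. ∎

The discrepancy term in [6, Theorem 4.1] is also an upper bound on $\Delta_h$, by [6, Lemma 4.1]. Therefore
$$B=\inf_{h\in H}\,[R_S(h)+\Delta_h]+\lambda^*$$
is at most the right side of either theorem, for every $h$ and every $\varphi$. A learner is *$(\varepsilon,\delta)$-accurate* if, for every pair of domains, its output has target risk at most $B+\varepsilon$ with probability at least $1-\delta$.

**Definition 1 (star number [8]).** A *star* of size $k$ consists of points $x_1,\dots,x_k$, a center $f\in H$, and leaves $h_1,\dots,h_k\in H$ such that $h_i(x_j)\ne f(x_j)$ exactly when $i=j$. The star number $\mathfrak s$ is the supremum of the sizes of stars.

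Thresholds have $\mathfrak s=2$, and every finite class has $\mathfrak s<|H|$. Decision stumps in $\mathbb R^p$ have $\mathfrak s\le4p$, since a nested family of sets supplies at most two leaves. Intervals and affine halfspaces in the plane have $\mathfrak s=\infty$. For binary classes the VC dimension is at most $\mathfrak s$.

### Generalization Bounds

The central statement concerns a fixed finite pool $X$ with uniform measure $\mu$ and an arbitrary hidden labeling $y:X\to\mathcal Y$. A query at $x$ reveals $y(x)$. For $A\subseteq X$, write
$$\ell_A(h,g)=\mu\{x\in A:h(x)\ne g(x)\},\qquad r_A(h)=\ell_A(h,y).$$
Below, $C$ and $c$ denote positive absolute constants.

**Theorem 2 (bound on a fixed pool).** *Let $H$ be a finite class on $X$ with star number at most $\mathfrak s$, where $1\le\mathfrak s<\infty$. Let $\pi:H\to\mathbb R$ be a known penalty, and let $\beta\in(0,1]$ and $\delta\in(0,1)$. There is an algorithm that makes at most $C\beta^{-1}\ln(4|H|^2/\delta)$ adaptive queries and returns a distribution $\rho$ on $H$ with the following property. With probability at least $1-\delta$, for all $h,g\in H$,*
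$$\pi(\rho)+\ell_X(\rho,g)\le\pi(h)+r_X(h)+r_X(g)+\min\{\beta,\ 82\,\mathfrak s^2\beta^2\}.$$

If all labels were known, a minimizer of $\pi+r_X$ would satisfy this inequality without the last term, by the triangle inequality. The algorithm nearly matches that guarantee, although it cannot in general find such a minimizer to comparable accuracy.

Now suppose the learner holds independent i.i.d. samples of $n_s$ source points and $n_t$ target points, and may reveal $q$ of the source labels. Let $\hat\Delta_h$ be the discrepancy between the two empirical marginals. Let $\hat R_S$ be the empirical risk over all $n_s$ source labels, including those never revealed. Let $\mathfrak R_t$ be the expected Rademacher complexity of $\{\mathbf 1[h\ne h']:h,h'\in H\}$ on $n_t$ target points.

**Theorem 3 (generalization bound with Rademacher complexity).** *Suppose that $H$ has at most $\Pi<\infty$ restrictions to any $n_s$ points. Let $\delta\in(0,1)$ and $K=\ln(12\Pi^2/\delta)$. For every $q\ge1$, a learner making at most $q$ adaptive source queries returns a randomized classifier $\rho$ such that, with probability at least $1-\delta$, for all $h\in H$,*
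$$
\begin{aligned}
R_T(\rho)\le{}&\hat R_S(h)+\hat\Delta_h+\lambda^*+2\mathfrak R_t+\sqrt{\frac{\ln(3/\delta)}{2n_s}}+\sqrt{\frac{\ln(3/\delta)}{2n_t}}\\
&+C\min\Big\{\frac Kq,\ \Big(\frac{\mathfrak sK}{q}\Big)^2\Big\}.
\end{aligned}
$$

By Lemma 1, $\hat\Delta_h$ may be replaced by any empirical f-divergence discrepancy. Only the last term depends on the number of labels. For a fixed binary class of finite star number and $n_s=n_t=n$, revealing $\tilde O(n^{1/4})$ labels gives the $O(n^{-1/2})$ accuracy for which [1, Theorem 3] uses all $n$.

**Corollary 1 (label complexity).** *Let $H$ be binary with VC dimension $1\le d<\infty$, and let $\varepsilon,\delta\in(0,1/2]$. There is an $(\varepsilon,\delta)$-accurate learner with randomized output that uses $O((d+\ln(1/\delta))/\varepsilon^2)$ unlabeled points per domain and at most*
$$C\min\Big\{\frac1\varepsilon,\frac{\mathfrak s}{\sqrt\varepsilon}\Big\}\Big(d\ln\frac1\varepsilon+\ln\frac1\delta\Big)$$
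*source label queries.*

The lower bounds allow a stronger learner. It knows both marginals and may output any randomized classifier, whether or not it is built from $H$. Each query names a source point and returns an independent draw of its label. Such a learner can simulate the pool model.

**Theorem 4 (lower bound).** *Let $\mathfrak s\ge21$ and $0<\delta\le\varepsilon\le6^{-4}$. There is a finite binary class, depending on $\mathfrak s$ and $\varepsilon$, with VC dimension at most $6$ and star number at most $\mathfrak s$, for which every $(\varepsilon,\delta)$-accurate learner needs*
$$q\ge c\min\Big\{\frac1\varepsilon,\frac{\mathfrak s}{\sqrt\varepsilon}\Big\}\ln\frac1\delta$$
*queries. This remains true if $\Delta_h$ is replaced in $B$ by $D^\varphi_{h,H}$ with $\varphi(x)=|x-1|$.*

In this range, Corollary 1 and Theorem 4 agree up to a constant factor. The next proposition, proved by standard arguments (compare [7, 8]), explains the restrictions in the main result.

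**Proposition 1.** *Let $H$ be binary with $|H|\ge3$, and let $\varepsilon,\delta\le1/8$. Consider an $(\varepsilon,\delta)$-accurate learner using at most $q$ labels.*

*(a) If its output is always a deterministic classifier, then $q\ge\ln(1/(4\delta))/(22\varepsilon^2)$.*

*(b) If its labeled points are drawn i.i.d. from the source, then $q\ge\ln(1/(2\delta))/(8\varepsilon)$.*

*(c) If $\mathfrak s=\infty$, then $q\ge(1-2\delta)\lfloor1/(4\varepsilon)\rfloor$.*

### Label Selection Algorithm

This section proves Theorem 2. A *problem* is a triple $(A,V,\pi)$ consisting of a region $A\subseteq X$, a nonempty candidate set $V\subseteq H$, and a penalty. Define its objective and the slack in the triangle inequality by
$$J(h)=\pi(h)+r_A(h),\qquad \sigma(h,g)=r_A(h)+r_A(g)-\ell_A(h,g)\ge0.$$
The *excess* of a distribution $\rho$ on $V$ against $g\in H$ is
$$
\begin{aligned}
E(\rho,g)&=\pi(\rho)+\ell_A(\rho,g)-r_A(g)-\min_VJ\\
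&=J(\rho)-\min_VJ-\sigma(\rho,g).
\end{aligned}\tag{1}
$$
Theorem 2 asserts a bound on the excess for $(X,H,\pi)$. The second line of (1) shows that slack can pay for an error in minimizing $J$.

For $V\subseteq H$, let $\mathrm{DIS}(V)$ be the set of points at which two members of $V$ differ.

**Lemma 2.** *For every $V\subseteq H$ and $f\in V$, there are $h_1,\dots,h_k\in V$ with $k\le\mathfrak s$ and $\mathrm{DIS}(V)=\bigcup_i\{h_i\ne f\}$.*

*Proof.* The sets $\{h\ne f\}$, for $h\in V$, have union $\mathrm{DIS}(V)$. Take a minimal subfamily with the same union. Each of its members contains a point that lies in no other member. These points form a star with center $f$. ∎

The next lemma either finds enough slack or locates the minimum of $J$.

**Lemma 3.** *Consider a problem with $a=\mu(A)>0$, and let $\beta\in(0,1]$ and $\delta'\in(0,1)$. Query $n=\lceil1250\,\beta^{-1}\ln(2|H|^2/\delta')\rceil$ independent uniform points of $A$. From the answers one can compute an estimate $\hat\sigma$, together with either a distribution $\rho$ on $V$ or a nonempty set $W\subseteq V$. With probability at least $1-\delta'$, the following hold.*

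*(i) For all pairs of distributions on $H$,*
$$|\hat\sigma-\sigma|\le(\hat\sigma+\beta a)/24.\tag{2}$$

*(ii) If $\rho$ is returned, then $E(\rho,g)\le0$ for all $g\in H$.*

*(iii) If $W$ is returned, then it contains a minimizer of $J$ over $V$, and $J\le\min_VJ+\beta a$ on $W$.*

*Proof.* For $h,g\in H$, put
$$Z(x)=\tfrac12\big[\ell(h(x),y(x))+\ell(g(x),y(x))-\ell(h(x),g(x))\big]\in[0,1].$$
Let $z$ be its mean on $A$ and $\bar Z$ its sample mean. Then $\sigma(h,g)=2az$, and we set $\hat\sigma(h,g)=2a\bar Z$.

For $|t|\le1$ we have $\mathbb Ee^{tZ}\le\exp(z(t+t^2))$. Apply Markov's inequality with $t=\pm1/25$ and take a union bound over pairs. With probability at least $1-\delta'$, every pair satisfies
$$|\bar Z-z|\le\frac z{25}+\frac{25\ln(2|H|^2/\delta')}{n}.$$
Hence $|\hat\sigma-\sigma|\le(\sigma+\beta a)/25$. This inequality is preserved by averaging over pairs. Substituting $\sigma\le\hat\sigma+|\hat\sigma-\sigma|$ gives (2), which we assume from now on.

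Fix a minimizer $h_0$ of $J$ over $V$. We maintain a set $W$ and a number $b$ such that
$$h_0\in W,\qquad J\le J(h_0)+b\ \text{ on }W.\tag{3}$$
Since $0\le r_A\le a$, this holds initially for $W=\{h\in V:\pi(h)\le\min_V\pi+a\}$ and $b=2a$. While $b>\beta a$, solve the finite zero-sum game
$$v=\max_{\rho\text{ on }W}\ \min_{g\in H}\hat\sigma(\rho,g)=\min_{\nu\text{ on }H}\ \max_{h\in W}\hat\sigma(h,\nu).$$

If $v\ge2b$, return an optimal $\rho$. By (2), $\sigma(\rho,g)\ge(46b-b)/24\ge b$ for all $g$. Now (1) and (3) give (ii).

If $v<2b$, take an optimal $\nu$ and put
$$\hat J(h)=\pi(h)+\ell_A(h,\nu)+\hat\sigma(h,\nu).$$
With $\sigma$ in place of $\hat\sigma$, this expression equals $J(h)+r_A(\nu)$. Thus (2) gives
$$|\hat J(h)-J(h)-r_A(\nu)|\le b/8\qquad(h\in W).$$
Replace $W$ by $\{h\in W:\hat J(h)\le\min_W\hat J+b/4\}$. The new set contains $h_0$, and its members satisfy $J\le J(h_0)+b/2$. Replacing $b$ by $b/2$ therefore preserves (3).

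When $b\le\beta a$, return $W$. Then (3) gives (iii). ∎

Any distribution on $W$ has excess at most $\beta a$. To do better, we put a small weight $w$ on hypotheses that cover $\mathrm{DIS}(W)$. This costs at most $w\beta a$. It creates enough slack against every $g$ that fits the labels on $\mathrm{DIS}(W)$ poorly. The remaining $g$ nearly agree there, so further queries can be confined to a smaller region. A weight of order $\mathfrak s^2\beta$ suffices, which explains the square in Theorem 2.

Put
$$\beta_j=2^{j/4}\beta,\qquad w_j=24\,\mathfrak s^2\beta_j,\qquad\delta_j=2^{-j-1}\delta.$$
The algorithm is $\mathrm{Solve}(0;X,H,\pi)$, defined as follows.

**Procedure $\mathrm{Solve}(j;A,V,\pi)$.**

1. If $A$ is empty, return a minimizer of $\pi$ over $V$. Otherwise put $a=\mu(A)$ and apply Lemma 3 with $\beta_j$ and $\delta_j$. If it returns a distribution, return that distribution.
2. Let $W$ be the returned set. Using Lemma 2, choose $W_0\subseteq W$ with $1\le|W_0|\le\mathfrak s+1$ and $\mathrm{DIS}(W_0)=\mathrm{DIS}(W)$. Let $\rho_1$ be uniform on $W_0$, and put
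$$\Gamma=\frac a{24\,\mathfrak s^2},\qquad U=\{g\in H:\hat\sigma(\rho_1,g)\le2\Gamma\}.$$
If $w_j\ge1$ or $U$ is empty, return $\rho_1$.
3. Fix $f\in U$ and put
$$A'=A\cap\mathrm{DIS}(W)\cap\mathrm{DIS}(U),\qquad\pi'(h)=\pi(h)+\ell_{A\setminus A'}(h,f).$$
Compute $\rho'=\mathrm{Solve}(j+1;A',W,\pi')$, and return $(1-w_j)\rho'+w_j\rho_1$.

**Proof of Theorem 2.** The recursion ends no later than the first stage with $w_j\ge1$. Every executed stage has $\beta_j\le1$, and its output is supported on its candidate set. The total number of queries is at most
$$C\beta^{-1}\ln(4|H|^2/\delta)\sum_{j\ge0}(j+1)2^{-j/4},$$
and the series converges.

Each stage uses fresh randomness. With probability at least $1-\sum_j\delta_j=1-\delta$, the conclusions of Lemma 3 therefore hold at every stage. We work on this event.

Note that $w_j\Gamma=\beta_ja$. If $w_j<1$, then $\beta_ja<\Gamma$, and (2) gives
$$\sigma(\rho_1,g)\le3\Gamma\quad(g\in U),\qquad\sigma(\rho_1,g)\ge\Gamma\quad(g\notin U).\tag{4}$$

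*The region halves.* Suppose step 3 is reached, and put $D=A\cap\mathrm{DIS}(W)$. At each $x\in D$, some $h\in W_0$ has $h(x)\ne y(x)$. If also $g(x)\ne y(x)$, the slack of the pair $(h,g)$ at $x$ is at least one. Hence
$$\sigma(\rho_1,g)\ge\frac{r_D(g)}{\mathfrak s+1}.$$
By (4), every $g\in U$ satisfies $\ell_D(g,f)\le r_D(g)+r_D(f)\le6(\mathfrak s+1)\Gamma$. Lemma 2, applied to $U$ with center $f$, now gives
$$\mu(A')\le6\mathfrak s(\mathfrak s+1)\Gamma\le a/2.$$
Consequently $a\le2^{-j}$ at stage $j$.

*A terminal stage has excess at most $w_j\beta_ja$.* An output of step 1 has excess at most zero. If step 2 stops because $w_j\ge1$, then (1) bounds the excess by $\beta_ja\le w_j\beta_ja$. If it stops with $w_j<1$ and $U$ empty, then (1) and (4) bound the excess by $\beta_ja-\Gamma\le0$.

*A recursive stage adds at most $w_j\beta_ja$.* Suppose that $\rho'$ has excess at most $e'\ge0$ against every $g$ in the problem $(A',W,\pi')$. Let $\rho=(1-w_j)\rho'+w_j\rho_1$. This distribution is supported on $W$. For $g\notin U$, (1) and (4) give
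$$E(\rho,g)\le\beta_ja-w_j\Gamma=0.$$

Now let $g\in U$. Let $h_0\in W$ minimize $J$ over $V$, and put $G=A\setminus A'$. At each point of $G$, either all members of $W$ agree, or $g$ agrees with $f$. Together with the triangle inequality, this yields
$$
\begin{aligned}
\ell_G(\rho',g)-r_G(h_0)-r_G(g)&\le\ell_G(\rho',g)-\ell_G(h_0,g)\\
&=\ell_G(\rho',f)-\ell_G(h_0,f).
\end{aligned}
$$
Adding the penalties and the contributions of $A'$ gives
$$E(\rho',g)\le\pi'(\rho')+\ell_{A'}(\rho',g)-r_{A'}(g)-\big[\pi'(h_0)+r_{A'}(h_0)\big]\le e',$$
where the last step uses $h_0\in W$. Also $E(\rho_1,g)\le\beta_ja$. Therefore $E(\rho,g)\le e'+w_j\beta_ja$.

*Summation.* The final excess is at most
$$\sum_{j\ge0}w_j\beta_j2^{-j}=24\,\mathfrak s^2\beta^2\sum_{j\ge0}2^{-j/2}\le82\,\mathfrak s^2\beta^2.$$
It is also at most $\beta$. Indeed, the output either comes from step 1 of stage zero or is supported on the set $W$ of that stage. ∎

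### From the Pool to the Target Domain

**Proof of Theorem 3.** Condition on both samples and on the hidden source labels. Let $X$ be the set of indices of the source sample. The restrictions of $H$ to $X$ form a class of size at most $\Pi$, whose star number is finite and at most $\mathfrak s$.

Represent each restriction by a hypothesis with the smallest value of $\hat\Delta$, and use that value as its penalty. The minimum exists because $\hat\Delta$ takes finitely many values. Apply Theorem 2 with failure probability $\delta/3$ and $\beta=CK/q$. If $\beta>1$, or if there is only one restriction, return a minimizer of the penalty instead. Its excess is at most one in the first case and at most zero in the second.

Write $e_q$ for the last term of Theorem 3, and $\hat P_s,\hat P_t$ for the empirical marginals. With probability at least $1-\delta/3$, for all $h\in H$,
$$
\begin{aligned}
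\mathbb E_{h'\sim\rho}\hat P_t(h'\ne h^*)&\le\mathbb E_{h'\sim\rho}\big[\hat\Delta_{h'}+\hat P_s(h'\ne h^*)\big]\\
&\le\hat\Delta_h+\hat R_S(h)+\hat R_S(h^*)+e_q.
\end{aligned}
$$
The first step is the definition of $\hat\Delta$. The second is Theorem 2 with $g=h^*$.

By the Rademacher bound [16, Theorem 3.3] and Hoeffding's inequality, each of the following holds with probability at least $1-\delta/3$:
$$\sup_{h'\in H}\,(P_t-\hat P_t)(h'\ne h^*)\le2\mathfrak R_t+\sqrt{\frac{\ln(3/\delta)}{2n_t}},$$
$$\hat R_S(h^*)\le R_S(h^*)+\sqrt{\frac{\ln(3/\delta)}{2n_s}}.$$
Combine the three bounds with $R_T(\rho)\le R_T(h^*)+\mathbb E_{h'\sim\rho}P_t(h'\ne h^*)$. ∎

**Proof of Corollary 1.** The sets $\{h\ne h'\}$ form a class of VC dimension $O(d)$. Take $n_s=n_t=\lceil C(d+\ln(1/\delta))/\varepsilon^2\rceil$. Standard uniform convergence gives, with probability at least $1-\delta/2$,
$$\hat R_S(h)+\hat\Delta_h\le R_S(h)+\Delta_h+\varepsilon/4\qquad(h\in H).$$
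Apply Theorem 3 with failure probability $\delta/2$. Since $\mathfrak R_t=O(\sqrt{d/n_t})$, its three sampling terms sum to at most $\varepsilon/4$. Sauer's lemma gives $\ln\Pi\le d\ln(en_s/d)$, so $K=O(d\ln(1/\varepsilon)+\ln(1/\delta))$. The stated number of queries makes the last term at most $\varepsilon/2$. ∎

### Lower Bounds

**Proof of Theorem 4.** Let $L$ be the largest odd integer at most $1/\sqrt{2\varepsilon}$. Then $L\ge25$ and $L\ge1/(2\sqrt\varepsilon)$. Put
$$k=\min\{\lfloor\mathfrak s/7\rfloor,\lfloor\varepsilon^{-1/2}\rfloor\}\ge3,$$
$$\alpha=\frac{L-1}{2L},\qquad u=\frac{1-\alpha}k,\qquad\kappa=\frac1{Lk},\qquad p=\frac3L.$$
Note that $k\varepsilon\le1/L$ and $\kappa-u=-\alpha/k$.

*The class.* The source marginal gives mass $u$ to each of $x_1,\dots,x_k$ and the remaining mass to $x_0$. The target marginal is uniform on a separate set $\{1,\dots,k\}\times\mathbb Z_L$. Call $\{i\}\times\mathbb Z_L$ the $i$th block. For $\tau\in\mathbb Z_L$, let $I_\tau$ be the arc of length $(L-1)/2$ starting at $\tau$. The class consists of the following functions:

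- $h_0\equiv0$;
- $h_i$, the indicator of $x_i$ together with the $i$th block, for $1\le i\le k$;
- $g_{0,\tau}$, the indicator of $\{1,\dots,k\}\times I_\tau$;
- $g_{i,\tau}=\max(h_i,g_{0,\tau})$.

On any $m$ points, the $h_i$ have at most $m+1$ restrictions and the $g_{0,\tau}$ have at most $2m$. The class therefore has at most $(m+1)(2m+1)$ restrictions. This is less than $2^m$ for $m=7$, so the VC dimension is at most $6$.

Suppose a star has $m$ points in one block. On that block every hypothesis is constant or the indicator of some $I_\tau$, so at least $m-2$ of the corresponding leaves are arcs. For each of their points, the set of $\tau$ for which $I_\tau$ disagrees with the center at that point is an arc of length at least $(L-1)/2$. Each of these arcs contains a value of $\tau$ that lies in no other.

Among three arcs through a common point, one is contained in the union of the other two. Hence no $\tau$ is covered more than twice. Thus $(m-2)(L-1)/2\le2L$, and $m\le6$. A star has at most $k$ source points, so the star number is at most $7k\le\mathfrak s$.

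*The discrepancies.* For distinct $i,j\ge1$, the disagreement probabilities are as follows.

| Pair | Target | Source |
|---|---|---|
| $h_0,\ h_i$ | $1/k$ | $u$ |
| $h_0,\ g_{0,\tau}$ | $\alpha$ | $0$ |
| $h_0,\ g_{i,\tau}$ | $\alpha+u$ | $u$ |
| $h_i,\ h_j$ | $2/k$ | $2u$ |
| $h_i,\ g_{0,\tau}$ | $\alpha+\kappa$ | $u$ |
| $h_i,\ g_{i,\tau}$ | $\alpha+\kappa-u$ | $0$ |
| $h_i,\ g_{j,\tau}$ | $\alpha+\kappa+u$ | $2u$ |

Since $k\ge3$, we obtain $\Delta_{h_0}=\alpha$ and $\Delta_{h_i}=\alpha+\kappa-u$. Every target entry is at least the corresponding source entry. These values therefore also equal $D^\varphi_{h_0,H}$ and $D^\varphi_{h_i,H}$ for $\varphi(x)=|x-1|$.

*The labels.* In instance $(0,\tau)$, all source labels are zero and the target is labeled by $g_{0,\tau}$. Using $h_0$ and $g_{0,\tau}$ gives $B\le\alpha$.

In instance $(i,\tau)$ with $i\ge1$, the label of $x_i$ is one with probability $p$, the other source labels are zero, and the target is labeled by $g_{i,\tau}$. Using $h_i$ and $g_{i,\tau}$ gives
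$$B\le2u(1-p)+\Delta_{h_i}=\alpha+u+\kappa-2pu.$$

The law $\Pr_i$ of the learner's run does not depend on $\tau$. For each $i\ge0$, its output therefore meets the guarantee for all $\tau$ simultaneously with $\Pr_i$-probability at least $1-L\delta$. Call this event *success*.

Let $F_j$ be the output's probability of predicting one on a uniform point of block $j$. In the instances $(0,\tau)$, its risk averaged over $\tau$ is $\alpha+\kappa\sum_jF_j$. Success for $i=0$ thus implies $\sum_jF_j\le\varepsilon Lk$, and hence
$$\#\{j:F_j\ge1/L\}\le\varepsilon L^2k\le k/2.\tag{5}$$
In the instances $(i,\tau)$ with $i\ge1$, the averaged risk is at least $\alpha+u-F_i/k$. Success then implies
$$F_i\ge k(2pu-\kappa-\varepsilon)\ge p-\frac1L-k\varepsilon\ge\frac1L.\tag{6}$$

*Counting queries.* Let $q_i$ be the number of queries at $x_i$, and put
$$E_i=\{F_i<1/L,\ q_i\le4q/k\}.$$
At most $k/4$ indices have $q_i>4q/k$. By (5), success for $i=0$ implies that at least $k/4$ of the events $E_i$ occur. Since $L\delta\le1/2$, some $i\ge1$ has $\Pr_0(E_i)\ge1/8$.

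A run in which every answer is zero has likelihood ratio $(1-p)^{q_i}$ between $\Pr_i$ and $\Pr_0$. By (6),
$$L\delta\ge\Pr\nolimits_i(E_i)\ge\tfrac18(1-p)^{4q/k}\ge\tfrac18e^{-8pq/k}.$$
The assumptions on $\varepsilon$ and $\delta$ give $8L\delta\le6\sqrt\delta\le\delta^{1/4}$. Hence $q\ge(kL/96)\ln(1/\delta)$, which proves the theorem. ∎

**Proof of Proposition 1.** In all three parts the source and target marginals coincide, so $\Delta_h=0$.

(a) Put all the mass on a point where two hypotheses differ. Let the target label be an unknown bit, and let the source label equal that bit with probability $1/2+\varepsilon$. Then $B\le1-2\varepsilon$, whereas a wrong deterministic prediction has risk one. The learner must therefore identify the bit. One query contributes Kullback–Leibler divergence at most $4\varepsilon^2/(1/4-\varepsilon^2)\le22\varepsilon^2$. By the Bretagnolle–Huber inequality [17, Lemma 2.6], the two error probabilities sum to at least $\frac12e^{-22q\varepsilon^2}$. This sum is at most $2\delta$.

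(b) Since $|H|\ge3$, some two hypotheses agree at one point and differ at another. Give the second point mass $4\varepsilon$ and the first the rest. Label both domains by one of the two hypotheses, so that $B=0$. No classifier has risk at most $\varepsilon$ in both instances. They are indistinguishable when the second point is not sampled, so $2\delta\ge(1-4\varepsilon)^q\ge e^{-8\varepsilon q}$.

(c) Take the uniform distribution on a star of size $\lfloor1/(4\varepsilon)\rfloor$. Label both domains by the center or by a leaf, so that $B=0$. No classifier has risk at most $\varepsilon$ for both the center and the $i$th leaf. The two runs coincide unless $x_i$ is queried. Under the center, each $x_i$ is therefore queried with probability at least $1-2\delta$. Summing over $i$ proves the claim. ∎

### Scope

The upper bound improves the dependence on labels; it still uses order $\varepsilon^{-2}$ unlabeled points. It is a worst case over the noise, and noise-free problems can need far fewer queries [8]. The benchmark is the unlocalized one, so the localized bounds of [5, 6] can be smaller on particular problems. The algorithm enumerates the restrictions of $H$ to the pool and need not be computationally efficient.

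We do not determine the optimal dependence on $d$. Theorem 4 does not cover constant $\delta$ or guarantees that hold only in expectation. Losses other than the 0–1 loss are not treated.

## WHAT IS CLAIMED

All claims concern the 0–1 loss and binary classes of finite VC dimension.

1. For every class of finite star number, a randomized classifier attains the best value of the f-divergence bound to within $\varepsilon$, with high probability, from $\tilde O(\varepsilon^{-1/2})$ chosen source labels and $\tilde O(\varepsilon^{-2})$ unlabeled points. This holds under arbitrary label noise and for all admissible $\varphi$ at once.
2. For $\mathfrak s\ge21$ and $\delta\le\varepsilon\le6^{-4}$, the worst-case number of queries over classes of VC dimension at most $6$ and star number at most $\mathfrak s$ is $\Theta(\min\{1/\varepsilon,\mathfrak s/\sqrt\varepsilon\}\ln(1/\delta))$.
3. For fixed $\delta\le1/8$, a class admits $(\varepsilon,\delta)$-accurate learning with $o(1/\varepsilon)$ source queries if and only if its star number is finite.

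## REFERENCES CITED

[1] D. Acuna Marrero, G. Zhang, M. Law, S. Fidler. Unsupervised domain adaptation with neural networks. US Patent 11,989,262 B2, 2024.

[2] D. Acuna, G. Zhang, M. T. Law, S. Fidler. f-Domain-adversarial learning: theory and algorithms. ICML, 2021.

[3] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. *Machine Learning* 79, 2010.

[4] Y. Zhang, T. Liu, M. Long, M. I. Jordan. Bridging theory and algorithm for domain adaptation. ICML, 2019.

[5] Y. Zhang, M. Long, J. Wang, M. I. Jordan. On localized discrepancy for domain adaptation. arXiv:2008.06242, 2020.

[6] Z. Wang, Y. Mao. On f-divergence principled domain adaptation: an improved framework. NeurIPS, 2024.

[7] M. Kääriäinen. Active learning in the non-realizable case. ALT, 2006.

[8] S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR* 16, 2015.

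[9] N. Puchkin, N. Zhivotovskiy. Exponential savings in agnostic active learning through abstention. COLT, 2021.

[10] E. Price, Y. Zhou. A competitive algorithm for agnostic active learning. NeurIPS, 2023.

[11] A. de Mathelin, F. Deheeger, M. Mougeot, N. Vayatis. Discrepancy-based active learning for domain adaptation. arXiv:2103.03757, 2021.

[12] D. Cohn, L. Atlas, R. Ladner. Improving generalization with active learning. *Machine Learning* 15, 1994.

[13] M.-F. Balcan, A. Beygelzimer, J. Langford. Agnostic active learning. ICML, 2006.

[14] O. Bousquet, N. Zhivotovskiy. Fast classification rates without standard margin assumptions. arXiv:1910.12756, 2019.

[15] O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. COLT, 2019.

[16] M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
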